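\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\pf}{\noindent{\sc Proof}\ }

\title{The Top of the Tower:\\ a Limit Law for Morvai's Stopping Times}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Morvai's universal forecaster predicts at stopping times $\lambda_k$, waiting each time until all the data seen so far have recurred. For a stationary and ergodic time series with finite alphabet and entropy $H>0$, we show that $\lambda_k$ is almost surely asymptotic to a tower of exponentials with base $e^H$ and a random number $\xi$ at the top. If the series is also a Markov chain of finite order, we determine the type of the law of $\xi$. It has no atoms, and it is absolutely continuous or singular according as an explicit Diophantine series converges or diverges. For coin tossing the law is singular if the coin is fair, and absolutely continuous if the probability of heads is any other rational number in $(0,1)$. The singular coins form a residual set of Hausdorff dimension zero.
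\end{abstract}

\section{Introduction}

Answering a question of Cover \cite{Cover}, Bailey \cite{Bailey} proved that no scheme estimates $P(X_{n+1}=1|X_0,\dots,X_n)$ with almost surely vanishing error for every stationary and ergodic binary time series. Morvai \cite{Morvai} found that this becomes possible along the stopping times
$$
\lambda_0=0,\qquad
\lambda_{k+1}=\lambda_k+\min\{t>0: X_t^{t+\lambda_k}=X_0^{\lambda_k}\},
$$
where $X_m^n=(X_m,\dots,X_n)$. He also proved that if the entropy $H$, measured here in nats, is positive, then $\lambda_k$ eventually exceeds a tower of height $k-O(1)$ with any base $c\in(1,e^H)$. (See also the survey \cite{MW07}. Stopping times of much slower growth, for a smaller class of processes, are given in \cite{MW03}.) One may ask how much more can be said.

\bigskip\noindent
{\bf Question 1} {\it Is there a tower of exponentials whose ratio to $\lambda_k$ tends to one?}

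\bigskip\noindent
There is, for every stationary and ergodic time series with finite alphabet and $H>0$. Its base is $e^H$, and at its top stands a random number $\xi$ which does not depend on $k$ (Theorem~\ref{tower}). Thus, apart from their numbering, a single real number gives the dates of all the late forecasts with vanishing relative error. This is a short step from Morvai's argument, and it leads to our main question.

\bigskip\noindent
{\bf Question 2} {\it Does the number at the top of the tower have a density?}

\bigskip\noindent
We settle this for all stationary and ergodic Markov chains with finite alphabet, finite order and $H>0$. For a simple cycle $C$ of the transition graph, let $p(C)$ be the product of the transition probabilities along $C$. Put
$$
d(\omega)=\max_C|p(C)^{i\omega}-1|,\qquad
\epsilon_r=\min_{r\le\omega\le r+1}d(\omega).
$$
Let $\log^*x$ be the number of times $\ln$ must be applied to $x$ to get a value at most $1$, with $\log^*(1/0)=\infty$. The law of $\xi$ has no atoms (Theorem~\ref{atoms}). It is singular if
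\begin{equation}\label{series}
\sum_{r=1}^\infty r\,e^{-\pi r}\log^*\frac1{\epsilon_r}
\end{equation}
is infinite (Theorem~\ref{sing}), and absolutely continuous otherwise (Theorem~\ref{ac}). In particular, $\xi$ is singular for a fair coin but has a density for a coin which shows heads with probability $1/3$ (Theorem~\ref{coin}).

Here is the reason. The number $\ln\lambda_{k+1}$ is close to the information content of the block $X_0^{\lambda_k}$ plus the logarithm $G$ of an exponential variable. For a fair coin the first term is a multiple of $\ln2$, and $G$ is not quite uniform modulo $\ln 2$ (cf.\ Engel and Leuenberger \cite{EL}). The defect is only about $10^{-5}$, but it is repeated on every floor of the tower. In general a frequency $\omega$ behaves as if $d(\omega)$ were zero for about $\log^*(1/d(\omega))$ floors, and each of these floors contributes $|Ee^{i\omega G}|^2\asymp\omega e^{-\pi\omega}$ to (\ref{series}).

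Besides \cite{Morvai}, the closest work known to us concerns the recurrence of a block of prescribed length. Ornstein and Weiss \cite{OW} found the growth rate of the recurrence time and Kontoyiannis \cite{Kon} its fluctuations. Lemma~\ref{expo} below is an elementary case of the exponential laws in \cite{HSV,Abadi}. The blocks $X_0^{\lambda_k}$ are the privileged words of \cite{KLSa}, whose number was estimated by Gabric \cite{Gabric}; we shall not need to count them. Oscillations governed by the arithmetic of the probabilities are familiar from synchronizing codes \cite{GO} and digital trees \cite{FRV}. Our proof of singularity adapts the classical argument for Riesz products \cite{Zyg}. The proof of absolute continuity uses Hellinger distances in the manner of Kakutani \cite{Kak} and Kabanov, Liptser and Shiryaev \cite{KLSh}, together with the Fourier method of renewal theory \cite{Stone}. We do not determine the type of the law of $\xi$ for processes which are not Markov.

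\section{The Tower for Stationary and Ergodic Time Series}

For $H>0$ let
$$
T(x)=e^{Hx},\qquad L(x)=H^{-1}\ln x,
$$
and let $T^j$ and $L^j$ denote iterates. Fix $x_0\ge1$ such that $T(x)\ge2x$ and $T'(x)\ge2$ for $x\ge x_0$. Put
$$
t_j=T^j(x_0),\qquad I=[t_0,t_1).
$$
The intervals $T^j(I)$, $j\ge0$, partition $[x_0,\infty)$, and $L'\le1/2$ on $[t_1,\infty)$. The sequence $t_j$ grows faster than any fixed iterate of the exponential function. Since $T$ at least doubles distances,
\begin{equation}\label{sep}
T^j(z')/T^j(z)\to\infty\quad\mbox{whenever } x_0\le z<z'.
\end{equation}
The first lemma is the usual shadowing argument for an expanding map.

\begin{lemma}\label{shadow}
Let $a_k\to\infty$ and $\ln a_{k+1}=Ha_k(1+\delta_k)$, where $\delta_k\to0$. There is exactly one pair $(\xi,\kappa)\in I\times\mathbb Z$ such that $a_k\sim T^{k-\kappa}(\xi)$. For large $k$,
$$
|\ln a_k-\ln T^{k-\kappa}(\xi)|\le4\sup_{l\ge k}|\delta_l|.
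$$
\end{lemma}
\pf
Put $y_k=L(a_k)$, $e_k=2H^{-1}\sup_{l\ge k}|\delta_l|$ and $K_k=[y_k-2e_k,y_k+2e_k]$. From some index $k_0$ on, $K_k\subset[t_1,\infty)$ and
$$
|L(y_{k+1})-y_k|=H^{-1}|\ln(1+\delta_k)|\le e_k .
$$
Hence $L(K_{k+1})\subset K_k$. The nested compact sets $L^{k-k_0}(K_k)$ have a common point $z$, and
$$
|\ln T^{k+1-k_0}(z)-\ln a_k|=H|T^{k-k_0}(z)-y_k|\le2He_k .
$$
Writing $z$ as an iterate of a point $\xi\in I$ gives existence and the bound. Uniqueness follows from (\ref{sep}). \hfill$\Box$

\begin{theorem}\label{tower}
Let $\{X_n\}$ be stationary and ergodic, with finite alphabet and entropy $H>0$. There are almost surely unique random variables $\xi\in I$ and $\kappa\in\mathbb Z$ such that
$$
\lim_{k\to\infty}\frac{\lambda_k}{T^{k-\kappa}(\xi)}=1\quad\mbox{almost surely.}
$$
\end{theorem}
\pf
Let $R_m=\min\{t>0:X_t^{t+m-1}=X_0^{m-1}\}$. The Ornstein--Weiss theorem \cite{OW}, in the form given in \cite[Section II.5]{Shields}, says that $m^{-1}\ln R_m\to H$ almost surely. Since $\lambda_{k+1}=\lambda_k+R_{\lambda_k+1}$, we get $\lambda_k^{-1}\ln\lambda_{k+1}\to H$, as in \cite{Morvai}. Now apply Lemma~\ref{shadow}. The pair is measurable because, by (\ref{sep}), it can be read from the events $\{\limsup_k\lambda_k/T^{k-l}(t)<\infty\}$, with $l$ an integer and $t\in I$ rational. \hfill$\Box$

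\bigskip
Another choice of $x_0$ changes $\xi$ by a piecewise diffeomorphism, so the answer to Question 2 does not depend on it.

\section{The Stopping Times of a Markov Chain}

From now on $\{X_n\}$ is a stationary and ergodic Markov chain of order $s\ge1$, with finite alphabet and $H>0$. It may be periodic. Its transition graph has as vertices the $s$-blocks of positive probability, and it is strongly connected.

We first rewrite the criterion. Put $\beta(r)=re^{-\pi r}$, $\beta(\infty)=0$, and
$$
r_j=\min\{r\ge1:\epsilon_r\le1/t_j\},
$$
with $\min\emptyset=\infty$. If $C>\max(H,1/H)$ and $x$ is large, then $T(Cx)\ge Ce^x$ and $e^{Cx}\ge CT(x)$. Iterating these inequalities gives $\#\{j:t_j\le x\}=\log^*x+O(1)$. Also $\sum_{r\ge R}\beta(r)\asymp\beta(R)$. Changing the order of summation, we see that
\begin{equation}\label{equiv}
\mbox{the sum (\ref{series}) is finite if and only if }\ \sum_j\beta(r_j)<\infty .
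\end{equation}

Next we pass to independent letters. The block $X_0^{\lambda_s}$ takes countably many values, so it suffices to prove Theorems \ref{atoms}--\ref{ac} conditionally on each value $w$ of positive probability. We fix $w$ and work under this condition, which simply says that the series begins with $w$. Constants may depend on the chain, on $x_0$ and on $w$. In almost sure asymptotic statements they may also depend on the realization.

Let $0=\theta_0<\theta_1<\dots$ be the positions at which a copy of $w$ begins, and put
$$
Y_n=X_{\theta_{n-1}}^{\theta_n+|w|-1}.
$$
Since $|w|>s$, the strong Markov property shows that the $Y_n$ are independent and identically distributed. We regard them as letters of a countable alphabet. Let $q(v)$ be the probability of a block $v$ of such letters, and define
$$
S_n=-\ln q(Y_1^n),\quad b=E\theta_1,\quad \mu=ES_1,\quad
\varphi(\omega)=Ee^{i\omega S_1},\quad \rho=\max_yq(y).
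$$
Then $S_n$ is a random walk with $S_0=0$. All moments of $S_1$ are finite, because $0\le S_1\le C\theta_1$ and $\theta_1$ has exponential tails. The Shannon--McMillan--Breiman theorem gives $S_n/\theta_n\to H$. Hence $\mu=Hb>0$, and therefore $\rho<1$.

\begin{lemma}\label{cycles}
There is $c>0$ such that, for all real $\omega$ and all $n$,
$$
|e^{i\omega S_n}-1|\le\theta_n\,d(\omega),\qquad |1-\varphi(\omega)|\ge c\,d(\omega)^2 .
$$
\end{lemma}
\pf
The number $e^{-S_n}$ is the product of the transition probabilities along a closed path of length $\theta_n$. This path splits into at most $\theta_n$ simple cycles, which gives the first bound.

Given a simple cycle $C$, take a path which spells $w$, then visits a vertex of $C$, and then spells $w$ again. Take a second path which differs from it by one extra turn around $C$. The two paths correspond to finite $Y$-blocks whose probabilities have ratio $p(C)$. So $d(\omega)$ is at most a constant times a sum of finitely many terms $|q(y)^{i\omega}-1|$, where the letters $y$ do not depend on $\omega$. The second bound follows, since
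$\mathrm{Re}\,(1-\varphi(\omega))=\frac12\sum_yq(y)|q(y)^{i\omega}-1|^2$. \hfill$\Box$

\bigskip
Apply Morvai's recursion to the new letters: put $n_0=1$ and
$$
V_k=Y_1^{n_k},\qquad n_{k+1}=n_k+\min\{t>0:Y_{t+1}^{t+n_k}=V_k\}.
$$
An $X$-block which begins and ends with $w$ recurs exactly when the corresponding $Y$-block does. By induction $\lambda_{s+1+k}=\lambda_s+\theta_{n_k}$. So, with $\kappa'=\kappa-s-1$,
\begin{equation}\label{nk}
bn_k\sim\theta_{n_k}\sim T^{k-\kappa'}(\xi)\quad\mbox{almost surely.}
\end{equation}

A border of a block is a proper prefix which is also a suffix. Call a block of length $m$ {\it plain} if it has no border longer than $m/2$. The longest border of $V_k$ is $V_{k-1}$, since a longer one would give an earlier recurrence of $V_{k-1}$. Thus, almost surely, $V_k$ is plain for all large $k$.

For a block $v$ of length $m$, write $P_v=P(\,\cdot\,|Y_1^m=v)$, and let $n^*$ be the least $n>m$ with $Y_{n-m+1}^n=v$.

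\begin{lemma}\label{expo}
Let $v$ be plain, of sufficiently large length $m$. Put $q=q(v)$ and $\eta=\rho^{m/2}$. Uniformly in $v$ and in $z\ge0$,
$$
P_v(qn^*>z)=\exp\{-z+O(\eta(1+z))\}=e^{-z}+O(\eta).
$$
\end{lemma}
\pf
Note that $mq\le m\rho^m=O(\eta)$. Let $A_t=\{Y_{t+1}^{t+m}=v\}$, and let $a_t$ be the probability that none of $A_1,\dots,A_t$ occurs, with $a_t=1$ for $t\le0$. For $0<l<m$, the probability of $A_t\cap A_{t-l}$ is zero if $l<m/2$ and at most $q\rho^l$ otherwise. Disjoint blocks are independent, so for $t\ge1$,
$$
qa_{t-m}-C\eta q\,a_{t-2m}\le a_{t-1}-a_t\le qa_{t-m}.
$$
The upper bound gives $a_t\ge(1-2q)a_{t-1}$ by induction, because the earlier instances of this inequality imply $a_{t-m}\le2a_{t-1}$. Hence $a_{t-m}$ and $a_{t-2m}$ both equal $a_{t-1}(1+O(\eta))$. Consequently
$$
a_{t-1}-a_t=qa_{t-1}(1+O(\eta)),\qquad a_t=\exp\{-tq(1+O(\eta))\}.
$$
By stationarity, $P_v(n^*>m+t)=(a_t-a_{t+1})/q=a_t(1+O(\eta))$ for $t\ge0$. Take $t=\lfloor z/q\rfloor-m$. If this is negative, then $z=O(\eta)$ and the assertion is trivial. \hfill$\Box$

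\bigskip
Define $Z_k=n_{k+1}q(V_k)$, so that
\begin{equation}\label{step}
\ln n_{k+1}=S_{n_k}+\ln Z_k .
\end{equation}
A nonempty event $\{V_k=v\}$ is the same as $\{Y_1^{|v|}=v\}$. So, whenever $V_k$ is plain and long enough,
\begin{equation}\label{kolm}
\sup_{z\ge0}|P(Z_k>z|V_k)-e^{-z}|\le C\rho^{n_k/2}.
\end{equation}
The conditional Borel--Cantelli lemma now shows that, almost surely,
\begin{equation}\label{zk}
k^{-2}\le Z_k\le k^2\quad\mbox{for all large }k.
\end{equation}
Since $S_n=\mu n+O(n^{2/3})$ almost surely, (\ref{step}), (\ref{zk}) and Lemma~\ref{shadow} sharpen (\ref{nk}) to
\begin{equation}\label{sharp}
\ln(bn_k)=\ln T^{k-\kappa'}(\xi)+O(n_k^{-1/3})\quad\mbox{almost surely.}
\end{equation}

\begin{theorem}\label{atoms}
For a stationary and ergodic Markov chain with finite alphabet, finite order and $H>0$, the law of $\xi$ has no atoms.
\end{theorem}
\pf
Fix $t\in I$ and an integer $l$. By (\ref{nk}) there are nonrandom $c_k>0$ such that, on the event $\{\xi=t,\kappa'=l\}$, we have $c_k<n_{k+1}\le2c_k$ for all large $k$. By (\ref{kolm}), the probability of this inequality given $V_k$ is almost surely at most
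$\max_z(e^{-z}-e^{-2z})+o(1)=1/4+o(1)$.
By the conditional Borel--Cantelli lemma, the inequality almost surely fails infinitely often. So the event has probability zero. \hfill$\Box$

\section{Singularity of the Top of the Tower}

Let $G$ be the logarithm of a standard exponential variable, independent of everything else. With the convention $\hat f(\omega)=\int f(t)e^{i\omega t}dt$, its density $g(t)=\exp(t-e^t)$ satisfies
\begin{equation}\label{gamma}
\hat g(\omega)=\Gamma(1+i\omega),\qquad
|\hat g(\omega)|^2=\frac{\pi\omega}{\sinh\pi\omega}\asymp\beta(|\omega|)\quad(|\omega|\ge1).
\end{equation}

\begin{theorem}\label{sing}
For a chain as in Theorem~\ref{atoms}, if the sum (\ref{series}) is infinite, then the law of $\xi$ is singular with respect to Lebesgue measure.
\end{theorem}
\pf
Let ${\cal J}=\{j:r_{j+2}\le j\}$. For $j\in\cal J$ choose $\omega_j\in[r_{j+2},r_{j+2}+1]$ with $d(\omega_j)\le1/t_{j+2}$, and put $\gamma_j=\hat g(\omega_j)$. Thus $1\le\omega_j\le j+1$. For $j\ge1$ outside $\cal J$ we have $\beta(r_{j+2})\le\beta(j)$, which is summable. So by (\ref{equiv}) and (\ref{gamma}),
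$$
B_n=\sum_{j\in{\cal J},\,j\le n}|\gamma_j|^2\to\infty .
$$
For $t\in I$ define
$$
\zeta_j(t)=\bigl(T^{j+1}(t)/b\bigr)^{i\omega_j},\qquad
\Theta_n(t)=\frac1{B_n}\sum_{j\in{\cal J},\,j\le n}\overline{\gamma_j}\,\zeta_j(t).
$$
We show that $\Theta_n\to0$ in $L^2(I)$, whereas $\Theta_n(\xi)\to1$ in probability.

For $l<j$ in $\cal J$, the phase of $\zeta_j\overline{\zeta_l}$ has derivative
$$
H\,(T^l)'(t)\,\bigl[\omega_j\,(T^{j-l})'(T^l(t))-\omega_l\bigr].
$$
Here $(T^{j-l})'(T^l(t))\ge Ht_j$ and $\omega_l\le j$. So for large $j$ the derivative is increasing and at least $ct_j$. Integration by parts gives $\int_I\zeta_j\overline{\zeta_l}=O(1/t_j)$. Since $\sum j/t_j<\infty$, we get $\int_I|\Theta_n|^2=O(1/B_n)$.

Now fix an integer $l$, work on the event $\{\kappa'=l\}$, and write $k=j+l$. By Lemma~\ref{cycles} and (\ref{nk}), for large $j\in\cal J$,
$$
|e^{i\omega_jS_{n_k}}-1|\le2t_{j+1}/t_{j+2}.
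$$
Together with (\ref{step}) and (\ref{sharp}), this shows that $\sum_j|\zeta_j(\xi)-Z_k^{i\omega_j}|<\infty$ almost surely.

Put $\eta=\rho^{n_k/2}$. The function $z^{i\omega_j}$ has variation $2\omega_j\ln(1/\eta)$ on $[\eta,1/\eta]$. By (\ref{kolm}), the conditional law of $Z_k$ and the exponential law both give mass $O(\eta)$ to the complement of this interval. Integrating by parts and using (\ref{kolm}) again, we obtain for large $j$
$$
E(Z_k^{i\omega_j}|V_k)=\gamma_j+O(j\eta\ln(1/\eta)).
$$
These errors are also summable almost surely.

Finally, the variables $\Delta_j=Z_{j+l}^{i\omega_j}-E(Z_{j+l}^{i\omega_j}|V_{j+l})$, for $j\in\cal J$ with $j+l\ge0$, are defined on the whole probability space. They are martingale differences with variance at most one. Hence $B_n^{-1}\sum_{j\le n}\overline{\gamma_j}\Delta_j$ has variance at most $1/B_n$. Therefore $\Theta_n(\xi)\to1$ in probability on $\{\kappa'=l\}$, for every $l$.

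Along a suitable subsequence, $\Theta_n\to0$ Lebesgue almost everywhere and $\Theta_n(\xi)\to1$ almost surely. So $\xi$ lies almost surely in a Lebesgue null set. \hfill$\Box$

\section{Absolute Continuity of the Top of the Tower}

In this section the sum (\ref{series}) is finite. Then $d(\omega)>0$ for every $\omega\ne0$, since integer multiples of a zero of $d$ are again zeros. By Lemma~\ref{cycles}, $\varphi(\omega)\ne1$ for $\omega\neq0$.

We need a renewal theorem whose error has exactly the size suggested by (\ref{gamma}). Put
$$
F(x)=\sum_{n=0}^\infty Eg(x-S_n).
$$
The steps of the walk are at least $\ln(1/\rho)$, so it visits every unit interval a bounded number of times. In particular $F$ is bounded.

\begin{lemma}\label{renewal}
Let $R\ge1$ be an integer, let $0<\epsilon\le1$, and suppose that $d(\omega)\ge\epsilon$ for $1\le\omega<R$. Then for $x\ge1$,
$$
|F(x)-1/\mu|\le C\bigl(\beta(R)^{1/2}+\epsilon^{-4}/x\bigr),
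$$
where $C$ does not depend on $R$, $\epsilon$ or $x$.
\end{lemma}
\pf
We may assume $R\ge3$. Take a smooth even function $\phi_R$, with values in $[0,1]$, which equals one on $[1-R,R-1]$, vanishes outside $[-R,R]$, and has its first two derivatives bounded uniformly in $R$. Write $g=g_1+g_2$, where $\hat g_1=\phi_R\,\hat g$.

The transform of $g_2(t+\ln R)$ is $(1-\phi_R(\omega))\Gamma(1+i\omega)R^{-i\omega}$. For $|\omega|\ge1$ we have $(\Gamma'/\Gamma)(1+i\omega)=\ln|\omega|+O(1)$ and $(\Gamma'/\Gamma)'(1+i\omega)=O(1)$. So this transform and its first two derivatives have $L^1$ norms at most
$$
C\int_{R-1}^\infty\beta(\omega)^{1/2}\bigl(1+|\ln(\omega/R)|\bigr)^2d\omega=O(\beta(R)^{1/2}).
$$
Hence $|g_2(t+\ln R)|\le C\beta(R)^{1/2}/(1+t^2)$, and $g_2$ contributes $O(\beta(R)^{1/2})$ to $F(x)$.

To treat $g_1$, fix a Schwartz function $\psi$ such that $\hat\psi(0)=1$ and $\hat\psi$ vanishes outside $[-1,1]$. Put $\Psi(t)=\int_{-\infty}^t\psi$, and define $f$ by
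$$
\hat f(\omega)=\frac{\hat g_1(\omega)}{1-\varphi(\omega)}+\frac{\hat\psi(\omega)}{i\mu\omega}.
$$
The poles at zero cancel, since $\varphi$ is smooth and $\varphi'(0)=i\mu$. Thus $\hat f$ is smooth and has compact support. On $[-1,1]$ it does not depend on $R$. For $1\le|\omega|\le R$, Lemma~\ref{cycles} gives $|1-\varphi(\omega)|\ge c\epsilon^2$. So the derivative of $\hat f$ has $L^1$ norm $O(\epsilon^{-4})$, and $|f(x)|\le C\epsilon^{-4}/x$.

Let $K=f+\Psi/\mu$. The function $\Psi(t)-E\Psi(t-S_1)$ has transform $\hat\psi(\omega)(\varphi(\omega)-1)/(i\omega)$. Comparing transforms gives
$$
g_1(t)=K(t)-EK(t-S_1).
$$
Since $K$ is bounded and vanishes at $-\infty$, the contribution of $g_1$ to $F(x)$ telescopes to $K(x)=1/\mu+O(\epsilon^{-4}/x)$. \hfill$\Box$

\bigskip
We now partition $[x_0,\infty)$ into {\it windows}. The only window of level $0$ is $I$. Given a window $J$ of level $j$, cut it into equal half-open pieces of length between $2^{-j-1}$ and $2^{-j}$. The images of these pieces under $T$ are the {\it children} of $J$, and they are windows of level $j+1$. The cutting is possible because, by induction, $|J|\ge2^{-j}$. The windows of level $j$ partition $[t_j,t_{j+1})$. A window $[N,N')$ of level $j\ge1$ satisfies
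$$
N\ge t_j,\qquad N'-N\asymp2^{-j}N,
$$
and it has $O(N)$ children.

The {\it base} of a window $J$ of level $j$ is $\underline J=L^j(J)\subset I$. The bases of the children of $J$ partition $\underline J$. Let $\nu_J$ be the probability law which gives mass $|\underline{J'}|/|\underline J|$ to each child $J'$. We have
$$
\ln(L^j)'(x)=-j\ln H-H\sum_{l=1}^jL^l(x),\qquad |L^l(J)|\le2^{2-j-l}\quad(1\le l\le j).
$$
So $\nu_J$ is within $O(2^{-j})$, in total variation, of the uniform law on the children.

Let $J_k$ be the window containing $bn_k$, with $J_k=I$ if $bn_k<x_0$. By Theorem~\ref{atoms}, $\xi\ne x_0$ almost surely. So (\ref{sep}) and (\ref{nk}) show that, almost surely, $J_k$ has level $k-\kappa'$ for all large $k$. Since $L$ contracts, both endpoints of $\underline{J_k}$ tend to $\xi$.

The $\sigma$-algebras ${\cal G}_k=\sigma(V_{k-1},J_k)$ increase with $k$. Let $\Pi_k$ be the conditional law of $J_{k+1}$ given ${\cal G}_k$. We condition only on the window of $bn_k$, and not on $n_k$ itself, so that the next step is an average to which Lemma~\ref{renewal} applies.

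For finite measures write $h^2(Q,Q')=\int(\sqrt{dQ}-\sqrt{dQ'})^2$. Recall that $h$ is a metric, and that it does not increase when one map is applied to both measures. Also, $h^2$ is jointly convex and is at most the total variation norm of $Q-Q'$.

\begin{lemma}\label{onestep}
Almost surely, for all large $k$,
$$
h^2(\Pi_k,\nu_{J_k})\le C\bigl(\beta(r_{j-1})+j^32^{-j}\bigr),
$$
where $j$ is the level of $J_k$.
\end{lemma}
\pf
Condition on $V_{k-1}=v$ and $J_k=J=[N,N')$. Put $m=|v|$, $q=q(v)$ and $\delta=j^32^{-j}$. Almost surely $j=k+O(1)$, $\mu m\sim\ln N$ and $Nq\sim bZ_{k-1}$. By (\ref{zk}) we may therefore assume that $j$ is large, that $v$ is plain, and that
$$
j^2\le m\le\sqrt N,\qquad j^{-3}\le Nq\le j^3 .
$$
The estimates below are uniform in such pairs $(v,J)$. Since $N\ge t_j$, every quantity of the form $N^{-c}e^{Cj^3}$ is $O(\delta)$.

{\it Step 1. Replacing $\ln Z_k$ by $G$.}
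Under our condition $n_k\ge N/b\ge2m$, so $V_k$ is plain. By (\ref{kolm}), replacing $\ln Z_k$ by $G$ in (\ref{step}) changes the probability of each child of $J$ by $O(\rho^{N/(2b)})$. There are $O(N)$ children. The other windows can be merged into one outcome without changing the distance to $\nu_J$. On the logarithmic scale the children are equal pieces of $[HN,HN')$. So it suffices to prove
\begin{equation}\label{goal}
h^2\bigl(Q,\mathrm{Unif}[HN,HN')\bigr)=O(\beta(r_{j-1})+\delta),
\end{equation}
where $Q$ is the law of $\ln b+S_{n^*}+G$ under $P_v(\,\cdot\,|\,bn^*\in J)$.

{\it Step 2. Replacing the first recurrence by all recurrences in the window.}
Let $A+1,\dots,A+D$ be the integers $n$ with $bn\in J$. Then
$$
\mu A=HN+O(1),\qquad \mu D=H(N'-N)+O(1),\qquad cj^{-3}2^{-j}\le Dq\le C\delta .
$$
Consider the measures
\begin{align*}
Q_1&=\sum_{n=A+1}^{A+D}P_v\bigl(n^*=n,\ \ln b+S_n+G\in\cdot\,\bigr),\\
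Q_2&=\sum_{n=A+1}^{A+D}P_v\bigl(n^*>A-m,\ Y_{n-m+1}^n=v,\ \ln b+S_n+G\in\cdot\,\bigr).
\end{align*}
Clearly $Q_1\le Q_2$. The event $\{n^*>A-m\}$ depends only on $Y_1^{A-m}$. Hence the total masses are
$$
P_v(n^*>A)-P_v(n^*>A+D)\qquad\mbox{and}\qquad Dq\,P_v(n^*>A-m).
$$
By Lemma~\ref{expo}, $P_v(n^*>n)=e^{-nq}(1+O(j^3\rho^{j^2/2}))$ for $0\le n\le A+D$. So both masses equal $Dq\,e^{-Aq}(1+O(\delta))$. It follows that $Q$ is within $O(\delta)$, in total variation, of the normalization of $Q_2$.

This normalization is the law of $\Sigma+S'_U+G$, where $\Sigma$, $S'$, $U$ and $G$ are independent. Here $S'$ is a copy of the unconditioned walk, $U$ is uniform on $\{1,\dots,D\}$, and $\Sigma$ has the law of $\ln b-\ln q+S_{A-m}$ under $P_v(\,\cdot\,|\,n^*>A-m)$. The last conditioning event has probability at least $e^{-Cj^3}$. Also $|\ln q|=O(\ln N)$ and $m\le\sqrt N$. Chebyshev's inequality therefore gives
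\begin{equation}\label{shift}
P(|\Sigma-HN|>N^{2/3})=O(N^{-1/3}e^{Cj^3})=O(\delta).
\end{equation}

{\it Step 3. Applying the renewal estimate.}
The density of $S'_U+G$ is $D^{-1}\sum_{n=1}^DEg(x-S_n)$. Its $L^1$ distance from $D^{-1}F1_{[0,\mu D]}$ is at most
$$
\frac1D\Bigl(1+\sum_{n=1}^DP(S_n+G\notin[0,\mu D])+\sum_{n>D}P(S_n+G\le\mu D)\Bigr).
$$
This is $O(D^{-1/2})$, by Markov's inequality and $E(S_n+G-\mu n)^4=O(n^2)$.

Apply Lemma~\ref{renewal} with $R=\min(r_{j-1},j)$ and $\epsilon=1/t_{j-1}\ge H/\ln N$. It gives
$$
\frac1D\int_0^{\mu D}\bigl(\sqrt{F(x)}-\mu^{-1/2}\bigr)^2dx
\le C\Bigl(\beta(R)+\frac{\epsilon^{-8}}D\Bigr)=O(\beta(r_{j-1})+\delta).
$$
Thus the law of $S'_U+G$ is within $O(\beta(r_{j-1})+\delta)$, in $h^2$, of the uniform law on $[0,\mu D]$. If $|\Sigma-HN|\le N^{2/3}$, then the translate of this uniform law by $\Sigma$ is within $O(N^{2/3}/D)=O(\delta)$, in total variation, of $\mathrm{Unif}[HN,HN')$. Now (\ref{shift}) and convexity yield (\ref{goal}). \hfill$\Box$

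\begin{theorem}\label{ac}
For a chain as in Theorem~\ref{atoms}, if the sum (\ref{series}) is finite, then the law of $\xi$ is absolutely continuous.
\end{theorem}
\pf
Write $h_k=h(\Pi_k,\nu_{J_k})$. By Lemma~\ref{onestep} and (\ref{equiv}), $\sum h_k^2<\infty$ almost surely. The variables
$$
\chi_k=\bigl(\nu_{J_k}(J_{k+1})/\Pi_k(J_{k+1})\bigr)^{1/2}
$$
are ${\cal G}_{k+1}$-measurable and satisfy
$$
E(\chi_k-1|{\cal G}_k)=-h_k^2/2,\qquad E((\chi_k-1)^2|{\cal G}_k)\le h_k^2 .
$$
A martingale converges almost surely on the event that its conditional variances are summable. Hence both $\sum(\chi_k-1)$ and $\sum(\chi_k-1)^2$ converge almost surely. So, almost surely, $\prod_{k\ge l}\chi_k$ converges to a positive limit for some $l$.

Fix $l\ge1$ and a window $J$, and put
$$
M_n=1_{\{J_l=J\}}\prod_{k=l}^{n-1}\chi_k^2 .
$$
If $M_n>0$, then each of $J_{l+1},\dots,J_n$ is a child of its predecessor. Induction on $n$, conditioning on ${\cal G}_n$ at each step, gives
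$$
E\bigl(M_n1_{\{J_n=J'\}}\bigr)\le|\underline{J'}|/|\underline J|
$$
for every descendant $J'$ of $J$ in generation $n-l$.

Let $O\subset\mathbb R$ be open. If $\xi\in O$, then $\underline{J_n}\subset O$ for all large $n$. The bases in one generation are disjoint, so Fatou's lemma gives
$$
E\bigl(1_{\{\xi\in O\}}\liminf_nM_n\bigr)\le|O|/|\underline J| .
$$
Let $B$ be a Borel set of Lebesgue measure zero. Covering it by open sets of small measure, we see that $\liminf M_n=0$ almost surely on $\{\xi\in B\}$. This holds for all the countably many pairs $(l,J)$. But almost surely the limit is positive for some pair. Hence $P(\xi\in B)=0$. \hfill$\Box$

\section{Coin Tossing}

For a coin the criterion involves a single real number. Let $\|x\|$ denote the distance from $x$ to the nearest integer.

\begin{theorem}\label{coin}
Let the $X_n$ be independent and binary, with $P(X_n=1)=p\in(0,1)$, and put $\alpha=\ln(1-p)/\ln p$. The law of $\xi$ is absolutely continuous if
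\begin{equation}\label{coinsum}
\sum_{l=1}^\infty l\,\exp\Bigl(-\frac{2\pi^2l}{\ln(1/p)}\Bigr)\log^*\frac1{\|l\alpha\|}
\end{equation}
is finite. Otherwise it is singular and has no atoms. The set of $p$ for which it is singular contains a dense $G_\delta$ subset of $(0,1)$, has Hausdorff dimension zero, and contains exactly one rational number, namely $1/2$.
\end{theorem}
\pf
Take $s=1$. The simple cycles have probabilities $p$, $1-p$ and $p(1-p)$. So for $\omega=2\pi x/\ln(1/p)$,
$$
d(\omega)\asymp\|x\|+\|\alpha x\| .
$$
For an integer $l\ge1$, the right side equals $\|l\alpha\|$ at $x=l$ and is at least $c\|l\alpha\|$ for $|x-l|\le1/2$. It is bounded away from zero when $\omega\ge1$ and $x\le1/2$. A constant factor changes $\log^*$ by a bounded amount, and a bounded shift changes $\beta$ by a bounded factor. Hence (\ref{series}) and (\ref{coinsum}) are finite together, and Theorems \ref{atoms}--\ref{ac} give the criterion.

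The map $p\mapsto\alpha$ is a diffeomorphism of $(0,1)$ onto $(0,\infty)$. For every $K$, each $p$ with rational $\alpha$ has a neighbourhood on which (\ref{coinsum}) exceeds $K$. Such $p$ are dense, so the sum is infinite on a dense $G_\delta$ set. On the other hand, the sum is finite unless $\alpha$ is rational or a Liouville number, and these numbers form a set of Hausdorff dimension zero.

If $p=1/2$, then $\alpha=1$ and the sum is infinite. Finally, let $p\ne1/2$ be rational, let $l\ge1$, and let $l'$ be the integer nearest to $l\alpha$. The fractions $p$ and $1-p$ are different and have the same reduced denominator, so $(1-p)^l/p^{l'}\ne1$. This ratio is a fraction whose numerator and denominator are at most $e^{Cl}$. Its logarithm therefore has absolute value at least $ce^{-Cl}$. Thus $\|l\alpha\|\ge c'e^{-Cl}$, and (\ref{coinsum}) is finite. \hfill$\Box$

\end{document}
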